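# What Network HAC Standard Errors Estimate When Peers Are Chosen

Claude

*Autonomous unpublished manuscript*

**Abstract.** Social effects on an endogenous network can be estimated with instruments built from a randomized network. The accompanying standard errors sum products of scores over pairs of agents who are close in the endogenous network, on the grounds that homophily makes such agents dependent. This paper derives the limit of that variance estimator. In small-world networks, the usual logarithmic bandwidth removes a fixed fraction of the variance, even with independent errors and exogenous links. With a kernel and bandwidth used in practice, a nominal 95% interval has asymptotic coverage 86.7%, and the overidentification test has no local power. Weak homophily adds a second distortion, given by an explicit resolvent, which shortening the bandwidth does not remove. Strong homophily makes the estimator diverge. Finally, no variance estimator is consistent both when nearby agents have dependent errors and when independent agents sort by homophily.

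## 1 Introduction

Students, workers and firms that are assigned to peers at random still decide with whom they interact. Their outcomes are commonly described by the linear-in-means model

$$y=\beta_0Wy+WX\delta_0+\widetilde X\gamma_0+\varepsilon,\tag{1.1}$$

where $\widetilde X=[\mathbf 1,X]$ and $W$ is the weighted adjacency matrix of the chosen network $\mathcal G_n$ on $n$ agents. Chan et al. (2026) estimate $\theta_0=(\beta_0,\delta_0^\top,\gamma_0^\top)^\top$ by the Generalized Method of Moments (GMM). Their instruments $z_i$ are the rows of $[W_0^pX,\dots,W_0X,\widetilde X]$, where $W_0$ is the randomized network.

Their weight matrix and standard errors use the network heteroskedasticity and autocorrelation consistent (HAC) estimator of Kojevnikov, Marmer, and Song (2021),

$$\widetilde\Omega_n=\frac1n\sum_{i,j}K\Big(\frac{d_{ij}}{D_n}\Big)\widehat g_i\widehat g_j^\top,\qquad D_n=\frac{C\log n}{\log(\text{average degree}\vee1.05)}.\tag{1.2}$$

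Here $\widehat g_i$ is $z_i$ times the residual, $d_{ij}$ is distance in the *chosen* network, $K$ is a kernel, and $C=1.8$. They justify this distance by homophily: similar agents link, so nearby agents should be dependent.

This paper asks what (1.2) converges to when agents do link in this way. Write $\widehat S=n^{-1/2}\sum_i\widehat g_i$, and let $\Omega$ be the true asymptotic variance of the moments. In the leading case the answer is

$$\widetilde\Omega_n=(1-k)\Lambda+k\,\widehat S\widehat S^\top+o_p(1),\qquad k=K(1/C).\tag{1.3}$$

This differs from $\Omega$ for two separate reasons.

The factor $1-k$ is geometric. In a small world almost all pairs of agents are at nearly the same distance, and that distance lies inside the bandwidth. Almost all pairs therefore receive the same weight $k$.

The matrix $\Lambda$ reflects selection. Links that form carry positive products of errors, and links that are refused carry negative ones. With independent agents the two cancel in the true variance, but only the first kind shortens distances.

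The closest result is the consistency theorem of Kojevnikov, Marmer, and Song (2021), which requires neighborhoods inside the bandwidth to be small relative to $n$. Leung (2022) recognizes that long bandwidths are harmful and ties the bandwidth to the average path length. Both condition on the network and assume that dependence decays along it. Park and Wager (2026) and Klosin and Roth (2026) discuss a different HAC bias, due to heterogeneous score means, which is absent here. To my knowledge, the limit has not been derived at the bandwidth in (1.2), or when link formation is the source of the dependence.

Large-bandwidth limits are known for time series and Euclidean spatial data (Kiefer and Vogelsang, 2005; Bester et al., 2016). Those limits are random, whereas (1.3) is deterministic under exact identification. Hall (2000) and Hwang (2021) study uncentered weight matrices in GMM. The impossibility result below is in the spirit of Shalizi and Thomas (2011), on homophily and contagion, and of Abadie et al. (2023), who argue that the data alone do not reveal whether to cluster.

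Section 2 sets out notation and Section 3 describes two sources of dependence. Section 4 states the results. Section 5 gives examples, Section 6 revisits the estimates of Chan et al. (2026), and Section 7 concludes. Proofs are in the appendices.

## 2 Preliminaries

The network $\mathcal G_n$ is undirected, and $d_{ij}=\infty$ for disconnected agents. The weights on its links are unrestricted, provided that (1.1) has a unique solution. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, or the size of a set, and $A$ is a generic constant.

The kernel is Lipschitz and strictly decreasing on $[0,1]$, with $K(0)=1$ and $K=0$ on $[1,\infty]$. The bandwidth is any function of $\mathcal G_n$ with $D_n\to_p\infty$.

Let $r_i$ be the $i$th row of $[Wy,WX,\widetilde X]$. Put $g_i=z_i\varepsilon_i$ and $g_i(\theta)=z_i(y_i-r_i^\top\theta)$.

**Definition 2.1 (Fitted Scores).** An array $\{\widehat g_i\}$ consists of *fitted scores* if $\sum_i|\widehat g_i-g_i|^2=O_p(1)$.

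If $n^{-1}\sum_i|z_ir_i^\top|^2=O_p(1)$, the scores $g_i(\widehat\theta)$ are fitted for every root-$n$ consistent $\widehat\theta$. All statements about $\widetilde\Omega_n$ apply to arbitrary fitted scores.

**Assumption 1 (Small World).** There are a constant $k\in[0,1)$ and disjoint sets of agents $V_1,\dots,V_m$, determined by $\mathcal G_n$, such that

$$M_{ij}=K(d_{ij}/D_n)-k\,1\{i,j\in V_b\text{ for some }b\}$$

satisfies $n^{-2}\sum_{i,j}M_{ij}^2\to_p0$.

The sets $V_b$ are typically the large components. Conventional HAC theory has $k=0$. Appendix A shows that the rule in (1.2) gives $k=K(1/C)$ on Erdős–Rényi networks, which is positive exactly when $C>1$.

## 3 Dependence and Link Formation

In the first model, dependence decays along the network.

**Assumption 2 (Network Dependence).** There is a $\sigma$-field $\mathcal F_n\supseteq\sigma(\mathcal G_n)$ given which the $g_i$ have mean zero and finite fourth moments. With $\Sigma_{ij}=\mathbb E[g_ig_j^\top\mid\mathcal F_n]$ and $\rho_i=\sum_j|\Sigma_{ij}|$:

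(i) $n^{-1}\sum_i\rho_i^2=O_p(1)$;

(ii) the absolute conditional fourth cumulants of the scores, summed over all coordinates and all quadruples of agents, total $o_p(n^2)$;

(iii) $n^{-1}\sum_{i,j}|\Sigma_{ij}|1\{d_{ij}>\ell_n\}\to_p0$ for every $\ell_n\to\infty$.

These are network versions of the summability conditions of Andrews (1991). Under fourth-moment bounds, they hold for independent errors on an exogenous network.

In the second model, agents are drawn independently and then choose their links. They are seated at random at $n/s$ tables of fixed size $s$, and $W_0=I_{n/s}\otimes w_0$ for an arbitrary seating matrix $w_0$. For a type $u=(x,\varepsilon)$, write $\bar u=(x,-\varepsilon)$.

**Assumption 3 (Sorting).**

(i) The types $u_i$ are i.i.d. and bounded, and $\bar u_i$ has the same law as $u_i$.

(ii) Given the types, the networks inside the tables are drawn independently by a common rule. The rule depends on the types at the table in any way that is unchanged when all their errors change sign.

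(iii) Given the types and the table networks, agents at different tables link independently with probability $1-\exp\{-(a_n+\kappa(u_i,u_j))/n\}$. Here $a_n\ge0$, and $\kappa\ge0$ is bounded and symmetric, with $\kappa(\bar u,\bar u')=\kappa(u,u')$.

Homophily in $|\varepsilon_i-\varepsilon_j|$ and in the covariates is allowed. The sign symmetry favors the HAC approach, because it gives $\mathbb E[g_i\mid\mathcal G_n]=0$. The scores do not involve $\mathcal G_n$, are independent across tables, and are uncorrelated within them. Hence

$$n^{-1/2}\sum_ig_i\to_d\mathcal N(0,\Omega),\qquad\Omega=s^{-1}\sum_{i\le s}\mathbb E[g_ig_i^\top].\tag{3.1}$$

Sorting across tables is measured by the odd part of $\kappa$,

$$\kappa_-(u,u')=\tfrac12\{\kappa(u,u')-\kappa(u,\bar u')\},\qquad\tau=\sup_u\mathbb E|\kappa_-(u,u_1)|.$$

Call the table rule *sign-blind* if it depends on the errors only through their absolute values. In that case a *cell* is a single agent, and otherwise a cell is a table. Let $c\in\{1,s\}$ be the cell size.

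**Assumption 4 (Weak Homophily).** $c\tau<1$.

Write $i\approx j$ if $i=j$, or if $i$ and $j$ are joined by a path inside one cell. On $L^2$ of the type distribution, let $T$ be the integral operator with kernel $\kappa_-$. Summing over pairs at one table, define a matrix $\Lambda_0$, an operator $R$ and a vector of functions $\bar g$ by

$$\Lambda_0=\frac1s\mathbb E\sum_{i\approx j}g_ig_j^\top,\qquad\langle f,Rf'\rangle=\frac1s\mathbb E\sum_{i\approx j}f(u_i)f'(u_j),\qquad\langle\bar g,f\rangle=\frac1s\mathbb E\sum_{i\approx j}g_if(u_j).$$

Since $\|R\|\le c$ and $\|T\|\le\tau$, Assumption 4 allows the definition

$$\Lambda=\Lambda_0+\big\langle\bar g,\;T(I-RT)^{-1}\bar g^\top\big\rangle.\tag{3.2}$$

For a sign-blind table rule, $\Lambda_0=\Omega$ and $R=I$.

## 4 Estimation

For a set of agents $V$, let $\widehat S(V)=n^{-1/2}\sum_{i\in V}\widehat g_i$ and $\Omega_n(V)=n^{-1}\sum_{i,j\in V}\Sigma_{ij}$. The argument is omitted when $V$ contains everyone.

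**Theorem 1 (Network Dependence).** *Let Assumptions 1 and 2 hold. Then*

$$\widetilde\Omega_n=\Omega_n+k\sum_{b=1}^m\big\{\widehat S(V_b)\widehat S(V_b)^\top-\Omega_n(V_b)\big\}+o_p(1).$$

The estimator thus puts weight $k$ on clustering by large component. If $V_1$ contains everyone and $\Omega_n\to_p\Omega$, the expansion in (1.3) holds with $\Lambda=\Omega$. For the mean of i.i.d. unit-variance errors on an exogenous network with $m$ equal components, the limit law is $1-k+k\chi^2_{m-1}/m$.

The next theorem is the main result. Let $L_n=\log n/\log(a_n+2)$.

**Theorem 2 (Sorting).** *Let Assumptions 3 and 4 hold. Suppose that $L_n\to\infty$, that $D_n/L_n\to_pC\in[0,\infty)$, and that $a_n\to\infty$ if $C>0$. Then (1.3) holds with $\Lambda$ given by (3.2).*

The rule in (1.2) satisfies these conditions whenever $a_n\to\infty$, however slowly, and $a_n=n^{o(1)}$. The case $C=0$, where $k=0$, covers bounded average degree with any diverging bandwidth of order $o(\log n)$. Shortening the bandwidth therefore removes $k$ but leaves $\Lambda$ in place of $\Omega$.

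### 4.1 Precision and Homophily

When degrees grow, Assumption 4 lets the correlation between linked agents' errors vanish at the rate $1/a_n$. Even this is enough to change the limit. A fixed correlation has a much larger effect.

**Proposition 1 (Strong Homophily).** *Let the errors be independent fair signs, and let all pairs link independently with probability $1-\exp\{-a_n(1+\lambda\varepsilon_i\varepsilon_j)/n\}$, where $0<\lambda<1$ and $(\log n)^4\le a_n=n^{o(1)}$. If $D_n/L_n\to_pC\in[1,\infty)$, the diagonal entry of $\widetilde\Omega_n$ for the constant instrument is $n^{1-o_p(1)}$. The true variance is $1$.*

### 4.2 Efficient Weight Matrix Estimation

The procedure of Chan et al. (2026) starts from a root-$n$ consistent $\widetilde\theta$. It computes $\widehat\theta^\star$ with weight $\widetilde\Omega_n^{-1}$ evaluated at $\widetilde\theta$. It then reports $\widehat V=(Q_n^\top\widetilde\Omega_n^{-1}Q_n)^{-1}$ evaluated at $\widehat\theta^\star$, where $Q_n=n^{-1}\sum_iz_ir_i^\top$. Let $J$ be the overidentification statistic, that is, $n$ times the minimized second-step criterion.

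Let $\widehat\theta_\Lambda$ and $J_\Lambda$ be the estimator and statistic under the fixed weight $\Lambda^{-1}$, and put

$$h=\sqrt n(\widetilde\theta-\widehat\theta_\Lambda),\qquad\varrho=\frac{kJ_\Lambda}{1-k+kJ_\Lambda}.$$

**Theorem 3 (Two-Step GMM).** *Suppose that the expansion in (1.3) holds for all fitted scores, with $k\in[0,1)$ and $\Lambda$ positive definite. Suppose also that $Q_n\to_pQ$ of full column rank, and that $n^{-1}\sum_i|z_ir_i^\top|^2$ and $n^{-1/2}\sum_ig_i$ are $O_p(1)$. Then, up to $o_p(1)$ terms,*

$$\sqrt n(\widehat\theta^\star-\widehat\theta_\Lambda)=\varrho h,\qquad J=\frac{J_\Lambda}{1-k+kJ_\Lambda},$$

$$\widehat V=(1-k)(Q^\top\Lambda^{-1}Q)^{-1}+k(1-\varrho)\varrho^2hh^\top.$$

When $k>0$, this has three consequences even if $\Lambda=\Omega$.

First, the second step retains the fraction $\varrho$ of the first step's deviation from the efficient estimator.

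Second, if the model is just identified or the first step is efficient, reported standard errors are asymptotically $\sqrt{1-k}$ times the true ones.

Third, $\Pr(J\ge1/k)\to0$. This remains true if (1.1) omits a term $n^{-1/2}v_i$ with $n^{-1}\sum_i|z_iv_i|^2=O_p(1)$, because the scores are still fitted. A test with critical value at least $1/k$ therefore has no asymptotic power against local violations of the exclusion restriction.

For $k=K(1/1.8)$, the two kernels used by Chan et al. (2026) give the following values.

| Kernel | $k$ | $\sqrt{1-k}$ | Coverage of 95% interval | Bound on $J$ |
|---|---|---|---|---|
| Parzen | 0.176 | 0.908 | 92.5% | 5.70 |
| Tukey–Hanning | 0.413 | 0.766 | 86.7% | 2.42 |

The last bound is below every 5% chi-square critical value.

### 4.3 Standard Error Calculation

Each model has a simple remedy when considered alone. Under Assumptions 1 and 2, with $V_1$ containing everyone, the average weight $\bar K=n^{-2}\sum_{i,j}K(d_{ij}/D_n)$ converges to $k$. Theorem 1 then shows that

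$$(\widetilde\Omega_n-\bar K\widehat S\widehat S^\top)/(1-\bar K)$$

is consistent. Under Assumption 3, ordinary clustering by *assigned* table is consistent by the law of large numbers. No remedy works for both models.

**Theorem 4 (Impossibility).** *Let the laws $P_n$ satisfy Assumptions 3 and 4 with a sign-blind table rule.*

*(a) There are laws $P_n^*$, with the same $\theta_0$ and the same distribution of $(X,W_0,\mathcal G_n)$, that satisfy Assumption 2 with $\Omega_n\to_p\Lambda$. Every statistic that converges in probability to a constant under $P_n^*$ converges to that constant under $P_n$. Thus, if $\Lambda\ne\Omega$, no estimator of the variance of the moments is consistent under both.*

*(b) If $Q_n\to_pQ$ and $\Pi Q=I$, then $\Pi(\Lambda-\Omega)\Pi^\top$ vanishes outside the block belonging to $\gamma_0$.*

Part (a) covers bootstrap and cluster variance estimators as well as kernel estimators. Every GMM estimator with a deterministic limiting weight has an influence matrix $\Pi$ as in part (b). In this model, the unavoidable ambiguity therefore affects the intercept and the direct effects, but not $\beta_0$ or $\delta_0$.

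## 5 Examples

In both designs, $x_i$ and $\varepsilon_i$ are independent fair signs.

**Design 1: Homophily across tables.** Let the table rule be sign-blind, and let $\kappa=1+\mu\varepsilon\varepsilon'$ with $|\mu|<1$. For the constant instrument, $\bar g=\varepsilon$ and $T\varepsilon=\mu\varepsilon$. Under exact identification, the corresponding entry of $\widetilde\Omega_n$ converges to

$$\frac{1-K(1/C)}{1-\mu},$$

while the true value is $1$. The limit diverges as $\mu\uparrow1$, so the constant in Assumption 4 cannot be increased.

**Design 2: Refusing assigned links.** Each table has two rows of $q\ge3$ seats, and every agent is assigned to everyone in the opposite row. An assigned link is kept, with weight $1/q$, exactly when the two errors agree. There are no other links, so $k=0$. Take $p=2$, $\beta_0=0$ and $\delta_0\ne0$.

Let $v_i$ be the sum of $x$ over the other agents in $i$'s row. It is a linear combination of the instruments, is orthogonal to $1$, $x$ and $Wx$, and is correlated with $Wy$. The influence function of $\widehat\beta$ is therefore proportional to $v_i\varepsilon_i$.

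Here $\mathbb Ev_i^2=q-1$, and $\mathbb Ev_iv_j=0$ across rows. For distinct agents in one row, $\mathbb Ev_iv_j=q-2$ and $\mathbb E[\varepsilon_i\varepsilon_j1\{i\approx j\}]=(1-2^{-q})/2$. The ratio of the reported to the true variance of the peer effect converges to

$$1+\tfrac12(q-2)(1-2^{-q}).$$

Thus sorting among assigned peers can distort the standard error of $\widehat\beta$ by an arbitrarily large factor.

## 6 Empirical Illustration

For the Tukey–Hanning kernel and $C\ge1$, $\sqrt{1-K(1/C)}=\sin(\pi/(2C))$. In the leading case of Theorem 3, standard errors should therefore fall with $C$ in proportion to this factor.

The supplement of Chan et al. (2026) reports standard errors for the peer effect among Hong Kong students at three bandwidths. The table shows each one and, in brackets, its ratio to $\sin(\pi/(2C))$.

| | $C=1.5$ | $C=1.6$ | $C=1.7$ |
|---|---|---|---|
| $p=5$ | 0.1923 [0.222] | 0.1836 [0.221] | 0.1755 [0.220] |
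| $p=4$ | 0.2236 [0.258] | 0.2159 [0.260] | 0.2090 [0.262] |
| $p=3$ | 0.3737 [0.432] | 0.3157 [0.380] | 0.3069 [0.385] |

The ratios are nearly constant within rows. The exception is $p=3$, $C=1.5$, where the point estimate also differs markedly. The agreement is only suggestive, since the data contain 868 students in five separate cohorts, with many isolated students.

## 7 Conclusion

Similarity between linked agents does not justify summing covariances along a chosen network. When independent agents sort weakly, the network HAC estimator targets the resolvent expression (3.2) instead of the sampling variance. In a small world, the usual bandwidth also multiplies that target by $1-K(1/C)$ and caps the overidentification statistic.

Three cases of sorting are not covered here: homophily between the regimes of Theorem 2 and Proposition 1, link formation without sign symmetry, and a logarithmic bandwidth combined with bounded average degree.

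## Appendix A: Primitive Conditions for a Small World

**Proposition A.1.** *Assumption 1 holds with $m=1$ in each of the following cases.*

*(a) The network is Erdős–Rényi with fixed mean degree $a>1.05$, and $D_n$ is as in (1.2). Then $V_1$ is the largest component and $k=K(1/C)$.*

*(b) The network is uniformly random $a$-regular with fixed $a\ge3$, and $D_n$ is as in (1.2). Then $V_1$ contains everyone and $k=K\big(\log a/\{C\log(a-1)\}\big)$.*

*(c) The conditions of Theorem 2 hold. Then $V_1$ contains everyone and $k=K(1/C)$.*

**Proof.** In (a), all but $o_p(n^2)$ connected pairs lie in the largest component, at distance $(1+o_p(1))\log n/\log a$ (Bollobás, Janson, and Riordan, 2007, Section 3). In (b), the diameter is $(1+o_p(1))\log n/\log(a-1)$ (Bollobás and Fernandez de la Vega, 1982), and a ball of radius $\ell$ has at most $A(a-1)^\ell$ agents. Continuity of $K$ gives both claims.

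For (c), fix $\eta\in(0,1)$. If $C>0$, let $\ell_n=(1-\eta)L_n$, and call a pair *typical* if $\ell_n<d_{ij}\le(1+\eta)L_n$. If $C=0$, choose $\ell_n=o(L_n)$ with $\Pr(D_n\le\ell_n)\to1$, and call a pair typical if $d_{ij}>\ell_n$. Uniformly over typical pairs, $|M_{ij}|\le A\eta+o_p(1)$. In both cases, for every constant $A$,

$$\{A(a_n+2)\}^{\ell_n+1}\le n^{1-\eta+o(1)}.\tag{A.1}$$

The expected number of paths of length $t$ from an agent is at most $(s+a_n+\sup\kappa)^t$. By (A.1), only $o_p(n^2)$ pairs are within distance $\ell_n$.

For the upper bound when $C>0$, note that adding the table links to $\mathcal G_n$'s cross-table links can only shorten distances. The cross-table links contain an independent random graph $\mathcal E_n$ in which each cross-table pair is linked with probability $1-e^{-a_n/n}$. Complete $\mathcal E_n$ to an Erdős–Rényi graph by sampling the within-table pairs with the same probability.

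If the mean degree $a$ of an Erdős–Rényi graph diverges and is $n^{o(1)}$, its largest component has $n-o_p(n)$ vertices and diameter $(1+o_p(1))\log n/\log a$ (Chung and Lu, 2001). Two given agents are therefore joined by a shortest path of length between $2$ and $(1+\eta)L_n$ with probability $1-o(1)$. Choose such a path uniformly. By symmetry its interior vertices are uniformly distributed, so it uses a within-table pair with probability $O(L_n/n)$. Hence

$$\max_{i\ne j}\Pr\big(\text{distance from }i\text{ to }j\text{ in }\mathcal E_n>(1+\eta)L_n\big)\to0.\tag{A.2}$$

All but $o_p(n^2)$ pairs are thus typical. Let $\eta\downarrow0$. ∎

## Appendix B: Proofs of Main Results

**Proof of Theorem 1.** Lemmas C.1 and C.2 give

$$\widetilde\Omega_n=k\sum_b\widehat S(V_b)\widehat S(V_b)^\top+\frac1n\sum_{i,j}K(d_{ij}/D_n)\Sigma_{ij}-k\sum_b\Omega_n(V_b)+o_p(1).$$

Choose $\ell_n\to\infty$ with $\ell_n/D_n\to_p0$. The middle term differs from $\Omega_n$ by at most

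$$\frac{A\ell_n}{D_n}\cdot\frac1n\sum_i\rho_i+\frac1n\sum_{i,j}|\Sigma_{ij}|1\{d_{ij}>\ell_n\}=o_p(1).\qquad∎$$

The proofs of Theorems 2 and 4 use the following construction. It adapts the cluster representation of spin systems (Edwards and Sokal, 1988). The weak global interaction created by absent links is familiar from block models (Mossel, Neeman, and Sly, 2015).

Write $\kappa=\kappa_0+|\kappa_-|+\kappa_-$, where $\kappa_0(u,u')=\min\{\kappa(u,u'),\kappa(u,\bar u')\}$. Changing the sign of either error preserves $\kappa_0$ and changes the sign of $\kappa_-$. Generate each cross-table link as the union of two conditionally independent links:

- a *blind* link, with probability $1-e^{-(a_n+\kappa_0)/n}$ (these include $\mathcal E_n$);
- a *selective* link, with probability $1-e^{-w_{ij}}$, where $w_{ij}=(|\kappa_-|+\kappa_-)(u_i,u_j)/n$.

Let $H$ be the set of selective links. A *cluster* is a maximal union of cells connected by $H$, and $\mathcal C_i$ is the cluster of agent $i$. Write $i\Leftrightarrow j$ if $i=j$ or the two are joined by a path of selective links and links inside cells. Put

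$$\Lambda_n=n^{-1}\sum_{i\Leftrightarrow j}g_ig_j^\top.$$

Let $P_n^*$ be the law obtained from $P_n$ by multiplying the errors of each cluster by an independent fair sign, keeping all links fixed. Let $\mathcal F_n$ be the $\sigma$-field of events invariant under these sign changes. It contains $\mathcal G_n$, the clusters and $\Lambda_n$, and the two laws agree on it.

Under $P_n^*$ and given $\mathcal F_n$, the scores are bounded, have mean zero, and are independent across clusters, with

$$\Sigma_{ij}=g_ig_j^\top1\{j\in\mathcal C_i\}.\tag{B.1}$$

Thus $\rho_i\le A|\mathcal C_i|$, and the fourth cumulants total at most $A\sum_i|\mathcal C_i|^3$. By Lemma C.3, Assumption 2(i)–(ii) holds under $P_n^*$.

**Proof of Theorem 2.** By Proposition A.1(c), Assumption 1 holds under both laws. The conclusions of Lemma C.1 therefore hold under $P_n^*$, with $\Sigma_{ij}$ as in (B.1). Lemma C.5 transfers them to $P_n$. Lemma C.2 then gives

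$$\widetilde\Omega_n=k\widehat S\widehat S^\top+\frac1n\sum_i\sum_{j\in\mathcal C_i}M_{ij}g_ig_j^\top+o_p(1).$$

If $i\Leftrightarrow j$, then $d_{ij}\le|\mathcal C_i|$, so $|M_{ij}-(1-k)|\le A|\mathcal C_i|/D_n$. By Lemmas C.3 and C.4, these pairs contribute $(1-k)\Lambda+o_p(1)$.

It remains to treat pairs in one cluster with $i\not\Leftrightarrow j$. These exist only when cells are tables. A path between such a pair uses at least one blind link, and stays inside a cluster between successive blind links.

Condition on the types, the table networks and $H$. Summing over the endpoints of the $t$ distinct blind links on a path bounds the conditional probability of $d_{ij}\le\ell_n$ by

$$|\mathcal C_i|^2\sum_{1\le t\le\ell_n}\Big(\frac{a_n+\sup\kappa}{n}\Big)^t\Big(\sum_l|\mathcal C_l|\Big)^{t-1}.$$

On the event $\sum_l|\mathcal C_l|\le An$, this is at most $|\mathcal C_i|^2n^{-\eta+o(1)}$ by (A.1). Lemma C.3 makes that event arbitrarily likely and gives $\sum_i|\mathcal C_i|^3=O_p(n)$. So only $o_p(n)$ of these pairs are within distance $\ell_n$.

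When $C>0$, only $o_p(n)$ of them are farther apart than $(1+\eta)L_n$, by (A.2) and the independence of $\mathcal E_n$ from the conditioning variables. There are $O_p(n)$ such pairs in total, and all but $o_p(n)$ are typical. Their contribution is at most $\eta\,O_p(1)+o_p(1)$. Let $\eta\downarrow0$. ∎

**Proof of Proposition 1.** Write $a=a_n$. Condition on errors with $|\sum_j\varepsilon_j|\le\sqrt{n\log n}$, an event of probability tending to one. Fix an agent $i$. Let $N_\ell$ be the size of the ball of radius $\ell$ around $i$, and let $Y_\ell$ be the sum of $\varepsilon_i\varepsilon_j$ over that ball.

Following Sellke (1983), give the other agents independent standard exponential thresholds. By lack of memory, the balls have the correct joint law if an agent with $\varepsilon_j=\pm\varepsilon_i$ belongs to the ball of radius $\ell+1$ exactly when its threshold is at most $a(N_\ell\pm\lambda Y_\ell)/n$.

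Apply Bernstein's inequality on a grid of $n$ quantiles. With probability $1-o(1/n)$, for both signs and all $t\ge(1-\lambda)a/n$, the number of thresholds below $t$ is

$$\tfrac n2(1-e^{-t})+O\big(\sqrt{n\min(t,1)\log n}\big),$$

and no threshold exceeds $3\log n$. By a union bound, the following recursions and their consequences hold for all $i$ at once with probability tending to one:

$$N_{\ell+1}=n\{1-e^{-aN_\ell/n}\cosh(a\lambda Y_\ell/n)\}+O(e_\ell),$$

$$Y_{\ell+1}=ne^{-aN_\ell/n}\sinh(a\lambda Y_\ell/n)+O(e_\ell).$$

Here $e_\ell=\sqrt{\min(n,aN_\ell)\log n}$ and $N_0=Y_0=1$.

Let $\ell^*$ be the largest integer with $a^{\ell^*}\le n/a$. Suppose that $\ell<\ell^*$ and that $N_\ell/a^\ell$ and $Y_\ell/(a\lambda)^\ell$ lie in $[1/2,2]$. Then $aN_\ell/n\le2/a$. Since $a\lambda^2\ge1$ for large $n$, one step multiplies each ratio by $1+O(\sqrt{\log n/a})$. There are at most $\log n$ steps and $a\ge(\log n)^4$, so induction gives

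$$N_\ell\sim a^\ell,\qquad Y_\ell\sim(a\lambda)^\ell\qquad\text{uniformly for }\ell\le\ell^*.$$

The threshold counts also give $N_{\ell+1}\ge\min(n,aN_\ell)/A$. Hence $N_{\ell^*+2}\ge n/A$, and the ball of radius $\ell^*+3$ contains everyone. Because $e^{-b}\sinh t\le t$ for $0\le t\le b$,

$$Y_{\ell+1}\ge a\min(Y_\ell,0)-O(\sqrt{n\log n}).$$

Applying this three times from $Y_{\ell^*}>0$ shows that $Y_\ell\ge-n^{1/2+o(1)}$ for all $\ell$.

Now write

$$\sum_jK(d_{ij}/D_n)\varepsilon_i\varepsilon_j=\sum_{\ell\ge0}\big\{K(\ell/D_n)-K((\ell+1)/D_n)\big\}Y_\ell.$$

The weights are nonnegative and sum to one. For $0<\eta<1/2$, their total on $[(1-\eta)L_n,\ell^*]$ converges to $K((1-\eta)/C)-K(1/C)>0$. The sum is therefore at least $n^{1-\eta-o(1)}$ for every $i$.

Replacing errors by fitted values changes the average over $i$ by $O_p(\sqrt n)$, since the kernel matrix has norm at most $n$. The upper bound $O_p(n)$ is immediate. ∎

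**Proof of Theorem 3.** The claims are invariant under nonsingular linear changes of the moments and parameters. So take $\Lambda=I$ and $Q=(I,0)^\top$.

At $\widehat\theta_\Lambda+h/\sqrt n$, the normalized moment vector is $(-h^\top,e^\top)^\top+o_p(1)$, where $e$ does not depend on $h$ and $|e|^2=J_\Lambda+o_p(1)$. By (1.3), the HAC matrix there equals, up to $o_p(1)$,

$$\Gamma=\begin{pmatrix}(1-k)I+khh^\top&-khe^\top\\-keh^\top&(1-k)I+kee^\top\end{pmatrix}.$$

This matrix is tight and its eigenvalues are at least $1-k$, so the remainders stay negligible after inversion.

With weight $\Gamma^{-1}$, the criterion is minimized when the first block of moments equals $\Gamma_{12}\Gamma_{22}^{-1}e=-\varrho h$. The minimum is $e^\top\Gamma_{22}^{-1}e=J_\Lambda/(1-k+kJ_\Lambda)$. Finally,

$$(Q^\top\Gamma^{-1}Q)^{-1}=\Gamma_{11}-\Gamma_{12}\Gamma_{22}^{-1}\Gamma_{21}=(1-k)I+k(1-\varrho)hh^\top.$$

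Evaluating at $\widehat\theta^\star$ replaces $h$ by $\varrho h$. ∎

**Proof of Theorem 4.** (a) Use $P_n^*$ as constructed above. Generate the weights by the same conditional law as under $P_n$, and the outcomes by (1.1). This leaves $dP_n/dP_n^*$ unchanged.

Cells are now single agents, so $j\in\mathcal C_i$ exactly when $i\Leftrightarrow j$, and then $d_{ij}\le|\mathcal C_i|$. Lemma C.3 gives Assumption 2(iii). By (B.1) and Lemma C.4, $\Omega_n=\Lambda_n\to_p\Lambda$. Lemma C.5 transfers limits in probability to $P_n$, where the true variance is $\Omega$ by (3.1).

(b) The instruments are affine in the covariates, which are independent across agents. Hence $s^{-1}\sum_{i\le s}\mathbb E[z_i\mid u_i=u]=B\widetilde x$ for a constant matrix $B$. It follows that $\bar g=B\widetilde x\varepsilon$, and that $\Lambda-\Omega=B\Xi B^\top$ for some matrix $\Xi$.

The columns of $Q$ belonging to $\gamma_0$ are $B\,\mathbb E[\widetilde x\widetilde x^\top]$. They are linearly independent, so $\mathbb E[\widetilde x\widetilde x^\top]$ is invertible. Since $\Pi Q=I$, the rows of $\Pi B$ belonging to $\beta_0$ and $\delta_0$ vanish. ∎

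## Appendix C: Auxiliary Results

**Lemma C.1 (Quadratic Forms).** *Let Assumption 1 hold, together with Assumption 2 except for part (iii). Then*

$$\frac1n\sum_{i,j}M_{ij}(g_ig_j^\top-\Sigma_{ij})\to_p0,\qquad\frac1{n^2}\sum_i\Big|\sum_jM_{ij}g_j\Big|^2\to_p0.$$

**Proof.** Since $|M_{ij}|\le1$, the Cauchy–Schwarz inequality gives

$$\zeta_n:=\frac1{n^2}\sum_{i,j}M_{ij}^2(1+\rho_i)(1+\rho_j)\le\Big(\frac1{n^2}\sum_{i,j}M_{ij}^2\Big)^{1/2}\frac1n\sum_i(1+\rho_i)^2\to_p0.$$

The covariance of two products of centered variables is a fourth cumulant plus two products of covariances. Using $2|M_{ij}M_{i'j'}|\le M_{ij}^2+M_{i'j'}^2$, each entry of the first expression has conditional mean zero and conditional variance at most $2\zeta_n+o_p(1)$. The same inequality bounds the conditional mean of the second expression by $A\zeta_n$. ∎

**Lemma C.2 (Fitted Scores).** *If Assumption 1 and the second conclusion of Lemma C.1 hold, then*

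$$\widetilde\Omega_n=k\sum_b\widehat S(V_b)\widehat S(V_b)^\top+n^{-1}\sum_{i,j}M_{ij}g_ig_j^\top+o_p(1).$$

**Proof.** The identity is exact with $\widehat g$ in place of $g$. Let $\Delta^2=\sum_i|\widehat g_i-g_i|^2=O_p(1)$. By Cauchy–Schwarz, the replacement costs at most

$$\frac{2\Delta}n\Big(\sum_i\Big|\sum_jM_{ij}g_j\Big|^2\Big)^{1/2}+\frac{\Delta^2}n\Big(\sum_{i,j}M_{ij}^2\Big)^{1/2}=o_p(1).\qquad∎$$

The remaining lemmas take Assumptions 3 and 4 as given. Call a cluster *regular* if its cells lie at distinct tables and its selective links form a tree on those cells, with no multiple edges.

**Lemma C.3 (Cluster Sizes).** *For every integer $t\ge1$, $\sup_{n,i}\mathbb E|\mathcal C_i|^t<\infty$. Moreover, $\max_i\Pr(\mathcal C_i\text{ is not regular})\to0$.*

**Proof.** Oddness gives $\mathbb E\kappa_-(u,u_1)=0$. Given the types in one cell, its expected number of selective links to a specified other cell is therefore at most $c^2\tau/n$. There are $n/c$ cells. Integrating out leaves one at a time shows that the expected number of embeddings of a tree with $e$ edges, rooted at a given cell, is at most $(c\tau)^e$.

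Any $t$ cells of $\mathcal C_i$ are joined to the root by a tree built by attaching $t$ paths in turn. Specifying each attachment point and length gives at most $(e+1)^{2t}$ marked shapes with $e$ edges. Hence

$$\mathbb E|\mathcal C_i|^t\le c^t\sum_{e\ge0}(e+1)^{2t}(c\tau)^e<\infty.$$

An irregular cluster with at most $r$ cells contains a spanning tree together with an extra selective link, or with two cells at one table. Either feature costs a factor $O(1/n)$ in the count, for fixed $r$. Let $n\to\infty$ and then $r\to\infty$. ∎

**Lemma C.4 (Law of Large Numbers).** $\Lambda_n\to_p\Lambda$.

**Proof.** A *chain* of length $t$ consists of pairs $j_0\approx i_0,\dots,j_t\approx i_t$ at $t+1$ distinct tables, with selective links between $i_{l-1}$ and $j_l$ for $1\le l\le t$. Let $\Lambda_{n,t}$ be $n^{-1}$ times the sum of $g_{j_0}g_{i_t}^\top$ over all such chains. Then $\mathbb E\Lambda_{n,0}=\Lambda_0$. For $t\ge1$,

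$$\mathbb E\Lambda_{n,t}\to s^{-(t+1)}\,\mathbb E\sum g_{j_0}g_{i_t}^\top\prod_{l=1}^t(|\kappa_-|+\kappa_-)(u_{i_{l-1}},u_{j_l}),$$

where the sum runs over pairs $j_l\approx i_l$ at $t+1$ independent tables.

Expand the product. A term with $|\kappa_-|$ in position $l$ changes sign when the errors at the first $l$ tables change sign, so it has mean zero. Integrating the remaining term one table at a time gives $\langle\bar g,T(RT)^{t-1}\bar g^\top\rangle$. Together with $\Lambda_0$, these limits sum to $\Lambda$.

Summands of $\Lambda_{n,t}$ on disjoint sets of tables are independent. The number of chains through a given table is at most the sum of $|\mathcal C_i|^{2t+2}$ over its agents, which has bounded second moment. Each entry of $\Lambda_{n,t}$ therefore has variance $O(1/n)$.

In a regular cluster, each pair $i\Leftrightarrow j$ is joined by exactly one chain, of length less than $|\mathcal C_i|$. Consequently, for a constant $A_r$ depending on $r$,

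$$\Big|\Lambda_n-\sum_{t\le r}\Lambda_{n,t}\Big|\le\frac An\sum_i|\mathcal C_i|1\{|\mathcal C_i|>r\}+\frac{A_r}n\sum_i|\mathcal C_i|^{2r+1}1\{\mathcal C_i\text{ is not regular}\}.$$

By Lemma C.3, the right side has mean at most $A/r+o(1)$. Let $n\to\infty$ and then $r\to\infty$. ∎

**Lemma C.5 (Change of Measure).** *For any events $E_n$, $P_n^*(E_n)\to0$ implies $P_n(E_n)\to0$.*

**Proof.** The joint law of the types, table networks and blind links is invariant under changing the signs of the errors in any cell. Given these variables, the probability of $H$ is

$$\prod_{\{i,j\}\in H}(e^{w_{ij}}-1)\cdot\exp\Big\{-\frac1n\sum|\kappa_-(u_i,u_j)|\Big\}\cdot e^{-U},\qquad U=\frac1n\sum\kappa_-(u_i,u_j),$$

where both sums run over unordered cross-table pairs.

Only $e^{-U}$ is affected when the signs of whole clusters change. The density of $P_n^*$ is the average of the density of $P_n$ over these changes. Jensen's inequality therefore gives

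$$\frac{dP_n}{dP_n^*}=\frac{e^{-U}}{\mathbb E^*[e^{-U}\mid\mathcal F_n]}\le\exp\{-U+\mathbb E^*[U\mid\mathcal F_n]\}\le\exp\Big\{|U|+\frac An\sum_i|\mathcal C_i|\Big\},$$

because pairs in different clusters average to zero.

Under $P_n$, the summands of $U$ are bounded, centered and uncorrelated, so $\mathbb EU^2\le A$. With Lemma C.3, this shows that $dP_n/dP_n^*$ is tight under $P_n$. For every $t$,

$$P_n(E_n)\le tP_n^*(E_n)+P_n(dP_n/dP_n^*>t).$$

Let $n\to\infty$ and then $t\to\infty$. ∎
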